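# The price of censoring: minimax sample size for Gaussian precision matrices without a spectral bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for precision matrix estimation from censored data, including the one stated for the Censored Graphical Horseshoe, usually assume a bounded condition number. We determine the cost of removing this assumption. Consider a centred Gaussian vector in $\mathbb R^p$ with variances at most one, left-censored at known thresholds $-t_j$, where the $t_j$ lie in a fixed compact subset of $(0,\infty)$. Up to constant factors, the number of rows needed to estimate its law to a small Rényi error $\delta$ is
$$
\frac p\delta\,\exp\Big\{\sum_{j=1}^pJ(t_j)\Big\},\qquad J(t)=\max_{\lambda}\Big\{-\frac{\lambda^2}2-\log\Phi(t-\lambda)\Big\}.
$$
A nearly singular simplex gives the lower bound, and a closed-form estimator attains it. For a known decomposable graph, both bounds become sums over cliques.

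With a common threshold we obtain two further results. The lower bound extends from cliques to complete minors, so almost all cubic graphs need exponentially many rows in $\sqrt p$. When the spectrum lies in $[1,\kappa]$ and no graph is imposed, the sample size is $\min\{\kappa^2,e^{pJ(t)}\}/\delta$ up to polynomial factors in $p$.

## 1 Introduction

In a Gaussian graphical model, the zeros of the precision matrix $\Omega$ record the conditional independences among $p$ variables [12]. The graphical lasso [9] and the graphical horseshoe [13] exploit these zeros when $p$ is large. With complete data, the conditioning of $\Omega$ is no statistical obstacle. The law can be estimated at a rate that depends only on the size of the model [7], and the graph can be recovered without eigenvalue bounds [16].

Detection limits censor each coordinate separately, and a penalized likelihood method for such data is given in [2]. Mai and Banerjee [15] recently proposed the Censored Graphical Horseshoe. They assume at most $s$ edges, eigenvalues in $[m,M]$ and a bound on the expected Hessian. For the tempered posterior $\pi_{n,\alpha}$ they state that
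$$
\mathbb E\int\mathcal D_\alpha(P_\Omega,P_{\Omega_0})\,\pi_{n,\alpha}(d\Omega)\le\frac{1+\alpha}{1-\alpha}\,K\,\frac{s\log p}{n}.\tag{1}
$$
Here $P_\Omega=\mathcal N_p(0,\Omega^{-1})$, $\mathcal D_\alpha$ is the Rényi divergence, and $K$ depends on $m$, $M$ and the thresholds. They conclude that censoring leaves the difficulty of the problem essentially unchanged. Since this loss is invariant under linear maps, one might hope to remove $M$ from (1), as one can with complete data.

The closest quantitative results are upper bounds. Wu, Dimakis and Sanghavi [22] and Bhattacharyya, Daskalakis, Gouleakis and Wang [3] reach total variation error $\varepsilon$ from $\widetilde O(p^2\kappa^2/\varepsilon^2)$ censored rows, where $\kappa$ is the condition number. Alternatively, the uncensored rows can be treated as a truncated sample [6], at a cost that depends on their probability. Exponential lower bounds are known when some rows are masked by an unknown mechanism [5]. For known detection limits, we are not aware of a lower bound in terms of $\kappa$, or of a minimax rate without $\kappa$.

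In this paper we find that rate up to constant factors. It is exponential in $p$, with an explicit exponent that is strictly larger than the exponent for seeing a complete row of independent variables. We also show that the factor $\kappa^2$ in [3, 22] is needed, up to polynomial factors in $p$, until it reaches this exponential. As a consequence, no prior can give a constant $K$ in (1) of smaller order than $(M/m)^2$, apart from logarithms.

The exponent describes the smallest possible probability that a row is uncensored. We bound this probability by the tilting method of Mulgund [17], which rests on a product inequality of Milman, Nakamura and Tsuji. For a common threshold, the extremal role of the regular simplex is the subject of [18]. A count of uncensored rows does not settle the statistical problem, because these rows might crowd near a hyperplane. The main additional step, Lemma 4, shows that crowding forces uncensored rows to be much more frequent, and that the gain outweighs the loss.

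Section 2 describes the model and the estimator. The theorems are in Section 3, their limitations in Section 4, and the proofs in Appendix A.

## 2 Censored Gaussian graphical model

### 2.1 Model specification

Let $Y^{(1)},\dots,Y^{(n)}$ be independent copies of $Y\sim P_\Omega$, and put $\Sigma=\Omega^{-1}$. We observe
$$
\widetilde Y^{(i)}_j=\max\{Y^{(i)}_j,\,-t_j\},
$$
where the $t_j$ are known. The law of a censored row is $\widetilde P_\Omega$. We say that $\Omega$ *respects* a graph $G$ on $\{1,\dots,p\}$ if $\omega_{jl}=0$ for all distinct non-adjacent $j,l$.

### 2.2 The censoring exponent

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. For $t>0$ define $J(t)$ by
$$
e^{-J(t)}=\min_{\lambda\in\mathbb R}\mathbb E\big[e^{-\lambda Z}\mathbf 1(Z>-t)\big]=\min_{\lambda\in\mathbb R}e^{\lambda^2/2}\Phi(t-\lambda).
$$
The function being minimized has a positive second derivative and tends to infinity in both directions. It therefore has a unique minimizer $\lambda(t)$, which is smooth in $t$. The first-order condition says that the probability density
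$$
\nu_t(z)=e^{J(t)-\lambda(t)z}\phi(z)\mathbf 1(z>-t)\tag{2}
$$
has mean zero. Equivalently, $\lambda=\phi(t-\lambda)/\Phi(t-\lambda)$ at $\lambda=\lambda(t)$. It follows that
$$
\lambda(t)>0,\qquad J'(t)=-\lambda(t),\qquad J(t)>-\log\Phi(t)>0 .
$$
Taking $\lambda$ large in the definition shows that $J(t)\to\infty$ as $t\downarrow0$. For a set $B$ of variables, we write $J(B)=\sum_{j\in B}J(t_j)$.

The table compares $J$ with the exponent for independent coordinates and with the bound given by Šidák's inequality [19].

| Censored fraction $\Phi(-t)$ | Independent, $-\log\Phi(t)$ | $J(t)$ | Šidák, $-\log(2\Phi(t)-1)$ |
|---|---|---|---|
| 10% | 0.11 | 0.13 | 0.22 |
| 20% | 0.22 | 0.34 | 0.51 |
| 30% | 0.36 | 0.68 | 0.92 |

### 2.3 Estimation via nodewise regression

Let $G$ be decomposable. The complete graph, which imposes no restriction on $\Omega$, is one example. List the maximal cliques in an order with the running intersection property, and number the vertices in order of first appearance. Let $F_j$ consist of the vertices $l\le j$ in the first clique that contains $j$.

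If $\Omega$ respects $G$, then $P_\Omega$ is the product of the conditional laws of $Y_j$ given $Y_{F_j\setminus j}$ [12]. Let $\theta_j$ be column $j$ of $(\Sigma_{F_j,F_j})^{-1}$. The $j$th conditional density is
$$
(\theta_{jj}/2\pi)^{1/2}\exp\{-(\theta_j^\top y_{F_j})^2/(2\theta_{jj})\}.\tag{3}
$$

To estimate $\theta_j$, keep the rows that are uncensored on $F_j$, and let $y^{(i)}$ denote their restrictions to $F_j$. Put $h_i=\min\{1,y^{(i)}_j+t_j\}$ and $h_i'=\mathbf 1(y^{(i)}_j+t_j<1)$. Define
$$
\widehat\theta_j=\Big(\sum_ih_i\,y^{(i)}y^{(i)\top}\Big)^{-1}\sum_i\big(h_i'\,y^{(i)}+h_i\,e_j\big),\qquad
\widehat\Omega=\sum_{j=1}^p\frac{\widehat\theta_j\widehat\theta_j^\top}{\widehat\theta_{jj}},\tag{4}
$$
where $\widehat\theta_j$ is padded with zeros in the second formula. If one of the inverses does not exist, or if some $\widehat\theta_{jj}\le0$, set $\widehat\Omega=I_p$.

The matrix $\widehat\Omega$ is positive definite and respects $G$. Each $\widehat\theta_j$ is a weighted score matching estimator in the sense of [10, 23], applied in a single coordinate.

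### 2.4 Extension to right-censored data

Changing the sign of a variable preserves the graph, the spectrum and the loss. All results therefore remain valid if any of the variables are instead right-censored at $+t_j$.

## 3 Theoretical results

**Assumption 1 (Bounded variances).** The true precision matrix lies in
$$
\mathcal S(G)=\{\Omega\succ0:\ \Omega\text{ respects }G,\ \Sigma_{jj}\le1\text{ for all }j\}.
$$

**Assumption 2 (Thresholds below the mean).** There are constants $t_-,t_+$ such that $0<t_-\le t_j\le t_+<\infty$ for all $j$.

Together these say that variable $j$ is censored with probability at most $\Phi(-t_j)<1/2$. After rescaling, the lower eigenvalue bound in [15] implies Assumption 1. No upper eigenvalue bound is imposed.

Fix $\alpha\in(0,1)$. We use $\mathcal D_\alpha(P,R)=(\alpha-1)^{-1}\log\int dP^\alpha dR^{1-\alpha}$, and write $\mathcal K$ for the Kullback–Leibler divergence. Let $n^*(G,\delta)$ be the least $n$ for which some estimator, possibly randomized, satisfies
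$$
\mathbb P_{\Omega_0}\{\mathcal D_\alpha(P_{\widehat\Omega},P_{\Omega_0})\le\delta\}\ge2/3\quad\text{for all }\Omega_0\in\mathcal S(G).
$$
The estimator knows $G$ and may return any positive definite matrix. A draw from any posterior is allowed. Define $n^*_\kappa(G,\delta)$ in the same way, with the further restriction $I_p\preceq\Omega_0\preceq\kappa I_p$.

Throughout, $0<\delta\le10^{-4}\alpha$, and $C$ denotes a positive constant that depends only on $t_-$, $t_+$ and $\alpha$.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, let $\mathcal B$ be a family of pairwise disjoint cliques of $G$, each with at least two vertices. Then*
$$
n^*(G,\delta)\ge\frac1{C\delta}\sum_{B\in\mathcal B}|B|\,e^{J(B)}.
$$
*If all thresholds are equal, the cliques may be taken in any minor of $G$.*

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, let $G$ be decomposable. Put $W(G)=\sum_B|B|e^{J(B)}$, where the sum is over the maximal cliques. For all $n\ge1$ and $0<\varepsilon\le1/4$, the estimator (4) satisfies*
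$$
\mathbb P_{\Omega_0}\{\mathcal K(P_{\Omega_0},P_{\widehat\Omega})>\varepsilon\}\le\frac{C\,W(G)}{n\varepsilon}.
$$

**Corollary 1 (Minimax sample size).** *Suppose that Assumptions 1 and 2 hold.*

*(a) For the complete graph $K_p$ with $p\ge2$,*
$$
\frac{p}{C\delta}\,e^{\sum_jJ(t_j)}\le n^*(K_p,\delta)\le\frac{Cp}{\delta}\,e^{\sum_jJ(t_j)}.
$$

*(b) Let $G$ be decomposable, with no isolated vertex. Suppose that its maximal cliques can be split into $D$ families, each consisting of pairwise disjoint cliques. Then*
$$
\frac{W(G)}{CD\delta}\le n^*(G,\delta)\le \frac{C\,W(G)}{\delta}.
$$

*(c) Let $t_j\equiv t$. If $G$ has treewidth $k$ and a complete minor on $\ell\ge2$ vertices, then*
$$
\frac{\ell}{C\delta}\,e^{\ell J(t)}\le n^*(G,\delta)\le\frac{Cp(k+1)}{\delta}\,e^{(k+1)J(t)}.
$$

The next two results restore the spectral band.

**Theorem 3 (Bounded spectrum).** *Let $t_j\equiv t>0$ and $\kappa\ge2$. If $G$ contains $r$ disjoint cliques of size $d\ge2$, then*
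$$
n^*_\kappa(G,\delta)\ge\frac{r}{C\delta}\min\{e^{dJ(t)},\,d^{-7}\kappa^2\}.
$$
*For the complete graph with $p\ge2$,*
$$
\frac1{C\delta}\min\{e^{pJ(t)},\,p^{-7}\kappa^2\}\le n^*_\kappa(K_p,\delta)\le\frac C\delta\min\{p\,e^{pJ(t)},\,p^4\kappa^2\}.
$$

**Corollary 2 (Limit on posterior contraction).** *Let $t_j\equiv t>0$, $\kappa\ge2$ and $p\ge C\log^2\kappa$. For every $n$ and every data-dependent distribution $\pi_n$ on positive definite matrices, there is an $\Omega_0$ with at most $p$ edges and spectrum in $[1,\kappa]$ such that*
$$
\mathbb E\int\mathcal D_\alpha(P_\Omega,P_{\Omega_0})\,\pi_n(d\Omega)\ge\frac1C\min\Big\{1,\ \frac{\kappa^2}{\log^9\kappa}\cdot\frac pn\Big\}.
$$

**Discussion of the results.** In Corollary 2, take $s=p$ of order $\log^2\kappa$ and let $n$ grow. Any $K$ for which (1) holds throughout the band $[1,\kappa]$ must then satisfy $K\ge\kappa^2/(C\log^{10}\kappa)$, whatever the prior. This is unchanged if $s$ in (1) is replaced by $p+s$ to account for the diagonal. If the upper eigenvalue bound is dropped, Theorem 1 shows that $K$ must be exponential in the size of the largest clique.

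These statements concern (1) as it is stated in [15], with the uncensored laws in the loss. The argument in [15] applies [1] to the observed-data likelihood, and so addresses $\mathcal D_\alpha(\widetilde P_\Omega,\widetilde P_{\Omega_0})$. Our lower bounds do not apply to that weaker loss.

At the sample size in Corollary 1(a), the least favourable model produces only about $p/\delta$ uncensored rows, although $\Omega$ has order $p^2$ entries. This suffices because only the last regression in (4) needs an entire row. Part (b) is sharp for block-diagonal matrices, where $D=1$. For matrices of bandwidth $k$ it is sharp up to a factor of order $k+1$.

Small degree gives no protection. With probability tending to one, a random cubic graph has a complete minor on at least a constant multiple of $\sqrt p$ vertices [8]. By part (c), it then needs $e^{\sqrt p/C}$ rows, at every fixed censoring level.

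Finally, Assumption 2 cannot be dropped. If two adjacent variables have thresholds at or above their mean, then $n^*(G,\delta)=\infty$; see the remark after the proof of Theorem 1.

## 4 Discussion and conclusion

Censoring makes the conditioning of $\Omega$ a statistical issue, even for a loss that is invariant under linear maps. Up to polynomial factors in $p$, the cost grows as the square of the condition number and then stops at $e^{pJ(t)}$. In particular, the examples that need exponentially many rows must be exponentially ill-conditioned.

Several limitations remain. The constants are not uniform as the censored fraction tends to $0$ or to $1/2$. The sparse upper bounds use a known graph, whereas the lower bounds apply to unknown graphs as well. The powers of $p$ in Theorem 3 are not optimized. The two sides of Corollary 1(c) are far apart when the treewidth greatly exceeds the order of the largest complete minor, and we do not know which is closer to the truth for planar grids.

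## A Proofs

### A.1 Main proof

The letters $C$ and $c$ denote positive constants that depend only on $t_-,t_+,\alpha$ and may change between occurrences. The Hellinger distance is defined by $H^2(P,R)=1-\int\sqrt{dP\,dR}$. Standard comparisons between Rényi divergences [21] give
$$
2\alpha H^2(P,R)\le\mathcal D_\alpha(P,R)\le\min\Big\{\mathcal K(P,R),\ \frac\alpha{1-\alpha}\mathcal K(R,P)\Big\}.\tag{5}
$$

**Proof of Theorem 1.**

*Step 1: The family.* Fix a clique $B\in\mathcal B$ of size $d$. Let $v$ be the unit vector proportional to $(\lambda(t_j))_{j\in B}$, so that every $v_j$ is positive. Let the columns of $U$ be an orthonormal basis of $v^\perp$. For $b\in\{\pm a_B\}^{d-1}$ and $\sigma>0$, put
$$
Y_B=Ux+\sigma\zeta v,\qquad\zeta=\langle b,x\rangle+Z,
$$
where $x\sim\mathcal N(0,I_{d-1})$ and $Z\sim\mathcal N(0,1)$ are independent. Take $a_B^2=c_0e^{J(B)}/n$, with a small constant $c_0$.

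Make different cliques independent, and let all other variables be independent standard normals. As $\sigma\to0$, the variance of $Y_j$ tends to $1-v_j^2<1$ for $j\in B$. The resulting finite family therefore lies in $\mathcal S(G)$ for small $\sigma$.

Give each coordinate of $b$ in clique $B$ the weight $a_B^2$. Let $L$ be the total weight of the coordinates at which two members of the family differ. Their Hellinger affinity is
$$
\prod_B\mathbb E\,e^{-\langle b_B-b'_B,x\rangle^2/8}=\prod_B\big(1+\|b_B-b_B'\|^2/4\big)^{-1/2}\le(1+L)^{-1/2}.
$$
Hence condition (i) of Lemma 6 holds.

*Step 2: The information in a censored row.* Let $b$ and $b'$ differ only in coordinate $l$ of clique $B$. By independence, only this clique contributes to the Hellinger distance between the censored laws. Put $X=Ux$. We split the squared distance according to the set $\mathcal C\subseteq B$ of censored variables.

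Suppose first that $\mathcal C$ contains some $j$. Since $v-e_j/v_j$ is orthogonal to $v$, it equals $Uw$ for some $w$. Thus
$$
Y_B=U(x+\sigma\zeta w)+\sigma\zeta e_j/v_j .
$$
As $\sigma\to0$, the vector $(x+\sigma\zeta w,\zeta)$ converges in total variation to the nondegenerate Gaussian vector $(x,\zeta)$. So the law of $Y_B$ is within $o(1)$, in total variation, of the law of $X+\sigma\zeta e_j/v_j$.

With probability $1-o(1)$, this last vector has the same censored set as $X$. When that set is $\mathcal C$, the two censored vectors are equal. The restriction of the censored law to pattern $\mathcal C$ therefore converges in total variation to a measure that does not depend on $b$. This pattern contributes $o(1)$.

If $\mathcal C$ is empty, the observation determines $(x,\zeta)$ through a map that does not depend on $b$. Let $A=\{X_j>-t_j\text{ for all }j\in B\}$. By dominated convergence, the contribution of this pattern tends to
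$$
\mathbb E\big[\mathbf 1_A\big(1-e^{-\langle b-b',x\rangle^2/8}\big)\big]\le\tfrac12a_B^2\,\mathbb E[x_l^2\mathbf 1_A].
$$
We may thus take $\eta_l=\frac12a_B^2\mathbb E[x_l^2\mathbf 1_A]+o(1)$ in Lemma 6.

*Step 3: Conclusion for cliques.* Lemmas 2 and 3 give
$$
\mathbb E[\|x\|^2\mathbf 1_A]\le Cd\,\mathbb P(A)\le Cd\,e^{-J(B)}.
$$
Within clique $B$, therefore, $n\sum_l\eta_l\le Cc_0(d-1)+o(1)$. Choosing first $c_0$ and then $\sigma$ small gives condition (ii) of Lemma 6. The total weight is
$$
S=\sum_B(|B|-1)a_B^2\ge\frac{c_0}{2n}\sum_B|B|e^{J(B)}.
$$
If $n$ is below the claimed bound, with $C$ large, then $\min\{1,S\}\ge200\delta/\alpha$. By Lemma 6, for every estimator there is a member of the family under which
$$
2\alpha H^2(P_{\widehat\Omega},P_{\Omega_0})\ge5\delta/3\quad\text{with probability at least }0.38.\tag{6}
$$
Together with (5), this proves the first claim.

*Step 4: Minors.* Let the thresholds be equal, and let the cliques belong to a minor of $G$. Build the family $\{\Omega_b\}$ above on the union of the cliques. Each of its vertices $j$ corresponds to a connected set $V_j$ in $G$, and these sets are disjoint.

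Choose a root $\rho_j$ and a spanning tree in each $V_j$. For each edge $\{j,l\}$ of a clique, choose an edge $\{\rho_{jl},\rho_{lj}\}$ of $G$ from $V_j$ to $V_l$. Writing $\omega_{jl}$ for the entries of $\Omega_b$, define a matrix respecting $G$ by the quadratic form
$$
\sum_j\omega_{jj}y_{\rho_j}^2+2\sum_{\{j,l\}}\omega_{jl}\,y_{\rho_{jl}}y_{\rho_{lj}}+\Lambda\sum_{\text{tree edges }\{u,u'\}}(y_u-y_{u'})^2+\sum_{u\notin\bigcup V_j}y_u^2 .
$$
Use as coordinates the root values, the differences along tree edges multiplied by $\sqrt\Lambda$, and the unused variables. In these coordinates the matrix tends to $\Omega_b\oplus I$ as $\Lambda\to\infty$. For large $\Lambda$ the form therefore defines an element of $\mathcal S(G)$.

Up to $o(1)$ in total variation, the roots have law $P_{\Omega_b}$, and $Y_u=Y_{\rho_j}+\Lambda^{-1/2}\xi_u$ for $u\in V_j$. Here $\xi$ is independent of the roots, and its law does not depend on $b$.

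A censored row on $G$ can now be simulated from the censored roots. If $\rho_j$ is censored, declare all of $V_j$ censored. Otherwise add the simulated noise and censor the result. The error probability tends to zero, because the roots have continuous laws.

Apply any estimator for $G$ to the simulated rows and take its marginal on the roots. Marginalization decreases $H$, so (6) carries over to $G$ up to $o(1)$ terms. Since $5\delta/3>\delta$ and $0.38>1/3$, the claim follows. $\square$

*Remark.* If two adjacent variables have $t_j\le0$, use Steps 1 and 2 with $v=(1,1)/\sqrt2$ and $a_B=1$. Then $\mathbb P(A)=0$, so Lemma 6 applies for every $n$, and $n^*(G,\delta)=\infty$.

**Proof of Theorem 2.**

*Step 1: Whitening.* Fix $j$, and put $d=|F_j|$ and $q=e^{-J(F_j)}$. Relabel $F_j$ as $\{1,\dots,d\}$, with $j$ last. Write $y=Y_{F_j}=Tx$, where $T$ is the lower triangular Cholesky factor and $x\sim\mathcal N(0,I_d)$. Then $Te_d=\sigma e_d$ with $0<\sigma\le1$, and $\sigma T^\top\theta_j=e_d$.

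Let $h(x)=\min\{1,(y_d+t_d)_+\}$ and $\widehat\beta=\sigma T^\top\widehat\theta_j$. Substitution in (4) gives
$$
\widehat\beta-e_d=\Gamma^{-1}\sum_i\xi(x^{(i)}),\tag{7}
$$
where
$$
\Gamma=\sum_ih(x^{(i)})\,x^{(i)}x^{(i)\top},\qquad\xi(x)=\partial_{x_d}\{h(x)x\}-x_d\,h(x)x .
$$
The sums run over the $N$ rows in $A=\{y_l>-t_l\text{ for all }l\le d\}$. By Lemma 2, $\mathbb P(A)=Rq$ for some $R\ge1$. Given $N$, these rows are independent with law $Q=\mathbb P(\cdot\mid A)$.

*Step 2: The noise.* Let $g$ be locally Lipschitz, with $g$ and $g'$ of polynomial growth. Gaussian integration by parts gives
$$
\mathbb E[g'(Z)-Zg(Z)]=0,\qquad\mathbb E[(g'(Z)-Zg(Z))^2]=\mathbb E[g(Z)^2+g'(Z)^2].
$$
The first $d-1$ constraints defining $A$ do not involve $x_d$. Where the last constraint fails, $h$ and $\xi$ vanish almost everywhere. Apply the two identities to each coordinate of $h(x)x$, conditionally on $x_1,\dots,x_{d-1}$. Since $0\le h\le1$ and $|\partial_{x_d}h|\le1$, Lemma 2 gives
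$$
\mathbb E_Q\xi=0,\qquad\mathbb E_Q\|\xi\|^2\le3\,\mathbb E_Q\|x\|^2+2\le Cd.\tag{8}
$$

*Step 3: The Gram matrix.* We use the small-ball method of [11]. Let $\tau=c/(1+\log R)\le1$ be as in Lemma 4. The sets
$$
\{x:\ |\langle u,x\rangle|>\tau,\ y_d+t_d>\tau\},\qquad\|u\|=1,
$$
have $Q$-probability at least $1/6$, and they form a class of VC dimension at most $Cd$. The largest deviation between their empirical and true probabilities has second moment at most $Cd/N$ [20, Theorems 2.6.7 and 2.14.1].

Let $\mathcal E_j$ be the event that $N\ge nRq/2$ and that this deviation is at most $1/12$. The inequalities of Chebyshev and Markov give $\mathbb P(\mathcal E_j^c)\le Cd/(nq)$. On $\mathcal E_j$ we have $\Gamma\succeq(N\tau^3/12)I_d$. By (7) and (8),
$$
\mathbb E\big[\|\widehat\beta-e_d\|^2\mathbf 1_{\mathcal E_j}\big]\le\frac{Cd}{nq}\cdot\frac{(1+\log R)^6}{R}\le\frac{Cd}{nq}.\tag{9}
$$

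*Step 4: Summation.* Put $\Delta_j=\|\widehat\beta-e_d\|^2$, and suppose that $\Delta_j\le1/4$. Then $\widehat\theta_{jj}=\widehat\beta_d/\sigma^2>0$ and $\widehat\theta_j^\top y=\widehat\beta^\top x/\sigma$. By (3), the expected log ratio of the true and estimated conditional densities is
$$
\frac12\Big\{\frac{\sum_{l<d}\widehat\beta_l^2}{\widehat\beta_d}+\widehat\beta_d-1-\log\widehat\beta_d\Big\}\le\Delta_j .
$$
The product of the estimated conditional laws is $P_{\widehat\Omega}$. Hence, on $\bigcap_j\mathcal E_j$, the inequality $\sum_j\Delta_j\le\varepsilon$ implies $\mathcal K(P_{\Omega_0},P_{\widehat\Omega})\le\varepsilon$. By Step 3 and Markov's inequality, the probability in the theorem is at most
$$
\frac C{n\varepsilon}\sum_j|F_j|e^{J(F_j)}.
$$
The sets $F_j$ that come from one maximal clique $B$ are strictly nested subsets of $B$. Since $J(t_l)\ge J(t_+)>0$, their terms sum to at most $|B|e^{J(B)}/(1-e^{-J(t_+)})$. $\square$

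**Proof of Corollary 1.** Theorem 2 and (5) give $n^*(G,\delta)\le CW(G)/\delta$ for decomposable $G$. In (b), one of the $D$ families carries at least a fraction $1/D$ of $W(G)$, and Theorem 1 applies to it. Part (a) is a special case.

In (c), the lower bound is Theorem 1. For the upper bound, $G$ is contained in a decomposable graph with at most $p$ maximal cliques, each of size at most $k+1$. $\square$

**Proof of Theorem 3.**

*Step 1: Lower bound.* On each of the $r$ cliques, independently, use the covariance $\Sigma_a$ of Lemma 5 with $a\in\{1,1+\gamma\}$, where $\gamma^2=7200\delta/(\alpha r)\le1$. Let the other variables be independent standard normals. All the resulting precision matrices have spectrum in $[1,\kappa]$.

The affinity between the two uncensored laws on a clique is
$$
\{1-\gamma^2/(2+\gamma)^2\}^{1/4}\le e^{-\gamma^2/36}.
$$
So condition (i) of Lemma 6 holds with weights $\gamma^2/36$, whose sum is $S=200\delta/\alpha$. By Lemma 5, condition (ii) holds whenever
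$$
n\gamma^2\big(e^{-dJ(t)}+d^7\kappa^{-2}\big)\le c .
$$
For such $n$ we obtain (6), which proves the first bound. The lower bound for $K_p$ is the case $r=1$, $d=p$.

*Step 2: Upper bound.* The first term of the minimum comes from Corollary 1(a). For the second we estimate pairs, as in [3, 22].

Apply Theorem 2 to every pair of variables. With probability at least $1-Cp^2/(n\varepsilon)$, every bivariate law is estimated to Kullback–Leibler error $\varepsilon$. Every entry of $\Sigma$ is then estimated within $C\sqrt\varepsilon$. The symmetric matrix $\widehat\Sigma$ assembled from these entries satisfies
$$
\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I_p\|_F^2\le C\kappa^2p^2\varepsilon .
$$
For $\varepsilon=c\delta/(\kappa p)^2$, the matrix $\widehat\Sigma$ is positive definite and $\mathcal K(\mathcal N(0,\widehat\Sigma),\mathcal N(0,\Sigma))\le\delta$. By (5), $Cp^4\kappa^2/\delta$ rows suffice. $\square$

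**Proof of Corollary 2.** Put $d=\max\{2,\lceil2\log\kappa/J(t)\rceil\}\le C\log\kappa$, so that $e^{dJ(t)}\ge\kappa^2$. For $p\ge d^2$, let $G$ consist of $\lfloor p/d^2\rfloor$ disjoint cliques of size $d$, together with isolated vertices. It has at most $p$ edges. Theorem 3 gives $n^*_\kappa(G,\delta)\ge c\,p\kappa^2/(d^9\delta)$.

Choose $\delta=\min\{10^{-4}\alpha,\ c\,p\kappa^2/(2nd^9)\}$, so that $n<n^*_\kappa(G,\delta)$. For some $\Omega_0$, a draw from $\pi_n$ then has loss above $\delta$ with probability more than $1/3$. Its expected loss is at least $\delta/3$. $\square$

### A.2 Auxiliary results

#### A.2.1 Lemmas for uncensored rows

The first lemma is a case of a theorem of Milman, Nakamura and Tsuji, in the form given in [17, Lemma 4.1]. For completeness we include the self-convolution argument, which is also used in [17].

**Lemma 1.** *Let $Y$ be a centred Gaussian vector with unit variances. Let $f_1,\dots,f_d$ be bounded log-concave functions with $\mathbb Ef_j(Z)>0$ and $\mathbb E[Zf_j(Z)]=0$. Then $\mathbb E\prod_jf_j(Y_j)\ge\prod_j\mathbb Ef_j(Z)$.*

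**Proof.** Normalize so that $\mathbb Ef_j(Z)=1$, and put $\Psi(f)=\mathbb E\prod_jf_j(Y_j)$. For an independent copy $Y'$ of $Y$,
$$
\Psi(f)^2=\mathbb E\prod_jf_j\Big(\frac{Y_j+Y_j'}{\sqrt2}\Big)f_j\Big(\frac{Y_j-Y_j'}{\sqrt2}\Big).
$$
Given $Y$, the $j$th factor is even and log-concave in $Y_j'$. It is therefore a mixture of indicators of symmetric intervals. Šidák's inequality [19] states that $\mathbb P(|Y'_j|\le r_j\text{ for all }j)\ge\prod_j\mathbb P(|Y'_j|\le r_j)$. It yields $\Psi(f)^2\ge\Psi(\mathcal Tf)$, where
$$
\mathcal Tf_j(z)=\mathbb E\Big[f_j\Big(\frac{z+Z}{\sqrt2}\Big)f_j\Big(\frac{z-Z}{\sqrt2}\Big)\Big].
$$
The function $\mathcal Tf_j$ is bounded, and it is log-concave by Prékopa's theorem. Moreover, $\phi\,\mathcal Tf_j$ is the density of $(V+V')/\sqrt2$, where $V$ and $V'$ are independent with the mean-zero density $\phi f_j$. We may therefore iterate to get $\Psi(f)^{2^m}\ge\Psi(\mathcal T^mf)$.

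By the local central limit theorem, each $\mathcal T^mf_j$ converges pointwise to a positive function. Fatou's lemma gives $\liminf_m\Psi(f)^{2^m}>0$, so $\Psi(f)\ge1$. $\square$

In Lemmas 2–4, Assumption 2 is in force and $q=\exp\{-\sum_{j\le d}J(t_j)\}$. In Lemmas 2 and 4, $x$ is a standard Gaussian vector of dimension at most $d$, and
$$
Y_j=\langle u_j,x\rangle\ \text{ with }\ \|u_j\|\le1,\qquad A=\{Y_j>-t_j\text{ for all }j\le d\},\qquad Q=\mathbb P(\cdot\mid A).
$$

**Lemma 2.** *We have $\mathbb P(A)\ge q$ and $\mathbb E_Q\|x\|^2\le Cd$.*

**Proof.** For the first claim we may assume that every $\|u_j\|=1$. Indeed, a zero vector imposes no constraint, and normalizing a nonzero vector shrinks $A$. Following the tilting method of [17], minimize
$$
F(a)=\tfrac12\|a\|^2+\sum_jJ(t_j+\langle u_j,a\rangle)
$$
over the open set where all arguments of $J$ are positive. The function $F$ tends to infinity at the boundary and at infinity, so a minimizer $a$ exists. With $b_j=t_j+\langle u_j,a\rangle$, stationarity gives $a=\sum_j\lambda(b_j)u_j$. Translating $x$ by $a$,
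$$
\mathbb P(A)=e^{-\|a\|^2/2}\,\mathbb E\prod_je^{-\lambda(b_j)Y_j}\mathbf 1(Y_j>-b_j).
$$
By (2), the factors satisfy the conditions of Lemma 1. Hence $\mathbb P(A)\ge e^{-F(a)}\ge e^{-F(0)}=q$.

For the second claim, Jensen's inequality gives
$$
\mathbb E_Q\|x\|^2\le4\log\mathbb E_Qe^{\|x\|^2/4}\le4\log(2^{d/2}/q)\le Cd.\qquad\square
$$

**Lemma 3.** *Let $d\ge2$, $\boldsymbol\lambda=(\lambda(t_j))_{j\le d}$ and $v=\boldsymbol\lambda/\|\boldsymbol\lambda\|$. Let $X$ be standard Gaussian on $v^\perp$. For every real $z$,*
$$
\mathbb P(X_j+zv_j>-t_j\text{ for all }j)\le Cq\,e^{\|\boldsymbol\lambda\|z+z^2/2}.
$$

**Proof.** By (2),
$$
\prod_j\phi(y_j)\mathbf 1(y_j>-t_j)=q\,e^{\langle\boldsymbol\lambda,y\rangle}\prod_j\nu_{t_j}(y_j).
$$
Integrate over the hyperplane $\langle v,y\rangle=z$ and divide by $\phi(z)$. The probability equals $q\,e^{\|\boldsymbol\lambda\|z}g(z)/\phi(z)$, where $g$ is the density of $\sum_jv_jV_j$ for independent $V_j\sim\nu_{t_j}$.

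The density $g$ is log-concave, and its variance is at least $\min_j\operatorname{Var}V_j\ge c$. A log-concave density on the line is bounded by the reciprocal of its standard deviation [14, Lemma 5.5]. Thus $g\le C$. $\square$

**Lemma 4.** *Put $R=\mathbb P(A)/q$. There is a constant $c\in(0,1]$ such that, with $\tau=c/(1+\log R)$, every unit vector $u$ satisfies*
$$
Q\big(|\langle u,x\rangle|>\tau,\ Y_d+t_d>\tau\big)\ge1/6 .
$$

**Proof.**

*Step 1: An inequality for $J$.* On $[t_-/2,3t_+]$ we have $J'\le-c$ and $|J''|\le C$. Let $t\in[t_-,t_+]$, $|\rho|\le1$ and $|z|\le t_-/2$. Taylor's formula gives
$$
\sum_\pm J\big((1+\tfrac12\rho^2)(t\pm z\rho)\big)\le2J\big((1+\tfrac12\rho^2)t\big)+Cz^2\rho^2\le2J(t)-c\rho^2+Cz^2\rho^2 .
$$
So there is a constant $z_0\in(0,t_-/2]$ such that the left side is at most $2J(t)$ whenever $|z|\le z_0$.

*Step 2: Conditioning on one direction.* Put $\rho_j=\langle u_j,u\rangle$. Given $\langle u,x\rangle=z$, we have $Y_j=\rho_jz+V_j$, where $V$ is a centred Gaussian vector with $\operatorname{Var}V_j\le1-\rho_j^2$. The variables $(1+\frac12\rho_j^2)V_j$ have variance at most one. For $|z|\le z_0$, Lemma 2 therefore shows that $g(z)=\mathbb P(A\mid\langle u,x\rangle=z)$ satisfies
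$$
g(z)\ge\exp\Big\{-\sum_jJ\big((1+\tfrac12\rho_j^2)(t_j+z\rho_j)\big)\Big\}.
$$
By Step 1, $g(z)g(-z)\ge q^2$, and hence $g(z)+g(-z)\ge2q$. Integrating against $\phi$ over $(z_0/2,z_0)$ gives
$$
Q(|\langle u,x\rangle|>z_0/2)\ge c/R.\tag{10}
$$

*Step 3: From tails to constant probabilities.* The measure $Q$ is log-concave. By Borell's lemma [4], a symmetric convex set $E$ with $Q(E)\ge2/3$ satisfies $Q(x\notin rE)\le2^{-r/2}$ for all $r\ge1$. If $Q(|\langle u,x\rangle|\le\tau)\ge2/3$, the left side of (10) is therefore at most $2^{-z_0/(4\tau)}$. This contradicts (10) once the constant in $\tau$ is small. Hence $Q(|\langle u,x\rangle|>\tau)>1/3$.

Next, the function $r\mapsto Q(Y_d+t_d>r)$ is log-concave and equals one at $r=0$. By Lemma 2, its value at $t_d/2$ is at least $e^{J(t_d)-J(t_d/2)}/R\ge c/R$. After decreasing the constant in $\tau$ if necessary,
$$
Q(Y_d+t_d>\tau)\ge(c/R)^{2\tau/t_d}\ge5/6 .
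$$
The two events thus have an intersection of probability at least $1/6$. $\square$

#### A.2.2 Lemmas for the lower bounds

**Lemma 5.** *Let $d\ge2$, $\kappa\ge2$ and $t_j\equiv t>0$. Put $v=d^{-1/2}(1,\dots,1)^\top$ and*
$$
\Sigma_a=I_d-vv^\top+(a/\kappa)vv^\top,\qquad a\in[1,2].
$$
*The corresponding censored laws satisfy*
$$
H^2(\widetilde P_a,\widetilde P_{a'})\le C(a-a')^2\big(e^{-dJ(t)}+d^7\kappa^{-2}\big).
$$

**Proof.** The uncensored laws satisfy $H^2\le C(a-a')^2$, so we may assume that $\kappa\ge4d$.

*Step 1: A more informative experiment.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\psi(y)=\chi(-d(y+t))^4$. With the convention $0/0=0$,
$$
(\psi')^2/\psi\le Cd^2,\qquad(\psi'')^2/\psi\le Cd^4.\tag{11}
$$
Given $Y$, hide each coordinate independently with probability $\psi(Y_j)$, and reveal the others exactly. A hidden coordinate lies below $-t$, so the censored row is a function of this observation.

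Let $\varphi_a$ be the density of $\mathcal N(0,\Sigma_a)$. When the hidden set is $\mathcal C$, the observation has density
$$
f_{a,\mathcal C}=\prod_{j\notin\mathcal C}\{1-\psi(y_j)\}\int\varphi_a(y)\prod_{j\in\mathcal C}\psi(y_j)\,dy_{\mathcal C}.
$$
Put $\mathcal F_a=\sum_{\mathcal C}\int(\partial_af_{a,\mathcal C})^2/f_{a,\mathcal C}$. Integrating $\partial_a\sqrt{f_{a,\mathcal C}}$ in $a$ gives $H^2(\widetilde P_a,\widetilde P_{a'})\le\frac18(a-a')^2\sup_a\mathcal F_a$. It remains to bound $\mathcal F_a$.

*Step 2: Nothing is hidden.* In this case every $Y_j$ exceeds $-t-1/d$. Write $Y=X+\sqrt{a/\kappa}\,Zv$, with $X$ standard Gaussian on $v^\perp$ and independent of $Z$. The score is $(Z^2-1)/(2a)$.

Apply Lemma 3 with $t+1/d$ in place of $t$. We have $dJ(t+1/d)\ge dJ(t)-C$, $\|\boldsymbol\lambda\|\le C\sqrt d$ and $a/\kappa\le1/(2d)$. The contribution to $\mathcal F_a$ is therefore at most
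$$
Ce^{-dJ(t)}\,\mathbb E\big[(Z^2-1)^2e^{C|Z|+Z^2/4}\big]\le Ce^{-dJ(t)}.
$$

*Step 3: Some coordinate is hidden.* Let $j$ be the first element of $\mathcal C$. Write $v=\sqrt d\,e_j+w$, so that $w\perp v$ and $\|w\|^2=d-1$. Then
$$
\partial_a\varphi_a=\frac1{2\kappa}\partial_v^2\varphi_a=\frac1{2\kappa}\big(\partial_w+\sqrt d\,\partial_j\big)^2\varphi_a,\qquad\partial_w\varphi_a=-\langle w,y\rangle\varphi_a .
$$
Integrate by parts in $y_j$. This shows that $\partial_af_{a,\mathcal C}$ is obtained from $f_{a,\mathcal C}$ by inserting the factor $T_j/(2\kappa)$ under the integral, where
$$
T_j=\langle w,y\rangle^2-\|w\|^2+2\sqrt d\,\langle w,y\rangle\frac{\psi'(y_j)}{\psi(y_j)}+d\,\frac{\psi''(y_j)}{\psi(y_j)}.
$$
By the Cauchy–Schwarz inequality, the nonempty sets $\mathcal C$ contribute at most $(2\kappa)^{-2}\sum_j\mathbb E[T_j^2\psi(Y_j)]$ in total. Since $\langle w,Y\rangle\sim\mathcal N(0,d-1)$, (11) bounds each expectation by $Cd^6$. The total is at most $Cd^7\kappa^{-2}$. $\square$

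The last lemma is a weighted form of Assouad's method.

**Lemma 6.** *Let $(P_b)$ be a family of Gaussian laws indexed by a hypercube, with censored versions $(\widetilde P_b)$. Give coordinate $l$ a weight $w_l>0$, and put $S=\sum_lw_l$ and $L(b,b')=\sum_{l:\,b_l\ne b'_l}w_l$. Suppose that*

*(i) $H^2(P_b,P_{b'})\ge\min\{1,L(b,b')\}/6$ for all $b,b'$;*

*(ii) $H^2(\widetilde P_b,\widetilde P_{b'})\le\eta_l$ whenever $b$ and $b'$ differ only at $l$, where $n\sum_lw_l\eta_l\le S/200$.*

*Then, for every randomized estimator $\widehat P$ based on $n$ censored rows, there is a $b$ under which $H^2(\widehat P,P_b)\ge\min\{1,S\}/240$ with probability at least $0.38$.*

**Proof.** Draw $b$ uniformly, and let $\widehat b$ minimize $H(\widehat P,P_{b'})$ over $b'$. The laws of the sample at two points that differ only at $l$ are within total variation distance $\sqrt{2n\eta_l}$. By the two-point testing bound and the Cauchy–Schwarz inequality,
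$$
\mathbb EL(\widehat b,b)\ge\frac12\sum_lw_l\big(1-\sqrt{2n\eta_l}\big)\ge0.45\,S .
$$
Since $L\le S$, the event $L(\widehat b,b)\ge S/10$ has probability at least $0.35/0.9>0.38$. On this event, the triangle inequality and (i) give
$$
H^2(\widehat P,P_b)\ge\tfrac14H^2(P_{\widehat b},P_b)\ge\min\{1,S\}/240.\qquad\square
$$
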